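# Graph Connectivity Under Symmetric Convex Penalties: A Critical Inradius for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Subspace Clustering (SSC) can split a subspace of dimension four or more into several components. Nasihatkon and Hartley, who discovered this, asked for a variant without the defect. A common response is to replace the $L^1$ norm by another convex penalty. We study how far this can go, for noiseless unit-norm data and for all convex penalties on a point's coefficients that are invariant under permutations and sign changes and are minimized only at zero. A graph is called correct if its connected components are the true clusters.

The answer changes when the inradius $r$ of the data crosses $1/\sqrt2$. Above this value, an explicit linear program is correct in every dimension, provided the cosines between subspaces are less than $r(\sqrt2r-1)$. Below it, no angle short of $90^\circ$ is enough. In sufficiently high dimension there are open sets of data on which all these penalties fail, even when chosen separately for each point with knowledge of the labels. We also show that, with exact self-expression and points in general position, all these penalties give connected graphs in dimensions 2 and 3. In dimension 4, connectivity can require linearly many neighbours.

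## 1. Introduction

Subspace clustering is used to separate moving objects, to group images taken under varying illumination, and for many related tasks. SSC [1] and its descendants solve it by writing each data point in terms of the others. Given unit vectors $\mathbf x_1,\dots,\mathbf x_n$ from a union of subspaces, they solve, for each $i$, either

$$\min_{\mathbf c}\ f(\mathbf c)\quad\text{s.t.}\quad \mathbf x_i=\sum_{j\ne i}c_j\mathbf x_j, \tag{1}$$

or

$$\min_{\mathbf c}\ f(\mathbf c)+\tfrac12\Big\|\mathbf x_i-\sum_{j\ne i}c_j\mathbf x_j\Big\|^2. \tag{2}$$

The points with $c_j\neq0$ are the *neighbours* of $\mathbf x_i$, and each is joined to it by an undirected edge. SSC is the case $f=\|\cdot\|_1$.

The graph must have no edges between subspaces, and it must be connected within each subspace. For the first requirement, let $\mu$ be the largest cosine between two subspaces and $r$ the inradius of the data (see sec. 2). A theorem of Soltanolkotabi and Candès [9] implies that SSC in the form (1) has no false edges when $\mu<r$, whatever the dimension. For the second, Nasihatkon and Hartley [7] proved generic connectivity in dimensions 2 and 3 and gave a stable counterexample in dimension 4. They closed by asking for a variant that does not over-segment.

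Penalties with denser solutions have since been proposed, including least squares [6], the $k$-support norm [4], the elastic net [12] and ordered weighted $L^1$ norms [8]. The closest analysis to ours is that of You et al. [12]. They show that the elastic net selects the points in a pair of spherical caps, and explain that the two requirements pull the size of these caps in opposite directions. To our knowledge, it has remained open whether a well-chosen penalty can meet both requirements under a dimension-free condition on $\mu$ and $r$.

We answer this for the class of *admissible* penalties. These are the finite convex functions that are invariant under permutations and sign changes of the coefficients and satisfy $f(\mathbf c)>f(\mathbf 0)$ for $\mathbf c\ne\mathbf 0$. The class contains all the vector penalties just named. The main result has two halves.

* **Above $1/\sqrt2$.** If $\mu<r(\sqrt2r-1)$, program (1) with an explicit piecewise linear penalty has exactly the true clusters as its components (theorem 4).
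* **Below $1/\sqrt2$.** For $\mu=1/2,1/3,\dots$ there are subspaces of dimension $O(\mu^{-3}\log(1/\mu))$, and an open set of data with $r>(1-\mu^2)/\sqrt2$, on which every choice of admissible penalties in (1) or (2) creates a false edge or splits a subspace (theorem 10 and corollary 11).

In particular, strengthening $\mu<r$ by any constant factor does not restore correctness. The negative half is the harder one. Its data set is fixed first, and the penalties may then depend on the point, the data and the true labels.

We also treat low dimensions. For unit vectors in general position in dimensions 2 and 3, program (1) gives a connected graph with every admissible penalty (theorem 3). In dimension 4 there are already open sets with $\mu<r$ on which all admissible penalties fail (theorem 8).

These results concern the components of the graph of nonzero coefficients. They do not cover pruning or other post-processing, individually weighted coefficients, or penalties that couple the points through a nuclear norm [11]. In fact, merging SSC components with equal spans, as suggested in [1] and analysed by Wang, Wang and Singh [10], solves our examples with $\mu<r$ whenever they are in general position. Our results show that no admissible penalty can replace that step.

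## 2. Basic conventions

The data set $X$ consists of $n$ unit vectors, partitioned into clusters $X_\ell\subset S_\ell$, $\ell=1,\dots,L$. For a set of points $Z$ we write $Z_\pm=Z\cup(-Z)$ and $\mathbf m(Z)=\sum_{\mathbf z\in Z}\mathbf z$, and $\operatorname{hull}(Z)$ denotes its convex hull. Points are indexed, so coincident points are counted separately.

The *coherence* $\mu$ is the largest inner product between unit vectors from two different subspaces. The *inradius* of $X_\ell$ is the largest $r_\ell$ such that

$$\max_{\mathbf x_j\in X_\ell,\ j\ne i}|\langle\boldsymbol\nu,\mathbf x_j\rangle|\ \ge\ r_\ell\|\boldsymbol\nu\|\qquad\text{for all }\mathbf x_i\in X_\ell,\ \boldsymbol\nu\in S_\ell. \tag{3}$$

Equivalently, each $\operatorname{hull}((X_\ell\setminus\{\mathbf x_i\})_\pm)$ contains the centred ball of radius $r_\ell$ in $S_\ell$. We put $r=\min_\ell r_\ell$, which is a continuous function of the data.

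An edge is *false* if it joins different clusters. The graph is *correct* if its components are $X_1,\dots,X_L$. A cluster is in *general position* if any $\dim S_\ell$ of its points are linearly independent.

In an *open set* of data, the subspaces are fixed and each point moves on the unit sphere of its subspace. Almost every member of such a set is in general position. Following [7], we require counterexamples to fill a nonempty open set.

## 3. Preparation

The following consequence of symmetry is standard in convex analysis (compare [5]). It is all that we use about a general admissible penalty.

**Proposition 1.** *Let $f$ be admissible and let $\mathbf c\ne\mathbf 0$ solve (1) or (2). There are a vector $\boldsymbol\nu$ and a number $\rho\ge0$ such that, with $g_j=\langle\boldsymbol\nu,\mathbf x_j\rangle$ for $j\neq i$:*

*(a) $\mathbf x_i=\sum_jc_j\mathbf x_j+\rho\boldsymbol\nu$ and $\langle\boldsymbol\nu,\mathbf x_i\rangle>0$;*

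*(b) $c_jg_j\ge0$, and $|c_j|>|c_k|$ implies $|g_j|\ge|g_k|$.*

*Proof.* For (1), take a Lagrange multiplier $\boldsymbol\nu$ and $\rho=0$. For (2), take the residual and $\rho=1$. In both cases $\mathbf g\in\partial f(\mathbf c)$. Hence
$$\langle\boldsymbol\nu,\mathbf x_i\rangle\ge\langle\mathbf g,\mathbf c\rangle\ge f(\mathbf c)-f(\mathbf 0)>0.$$

If $\mathbf c'$ is a signed permutation of $\mathbf c$, then $\langle\mathbf g,\mathbf c'-\mathbf c\rangle\le f(\mathbf c')-f(\mathbf c)=0$. Changing one sign gives $c_jg_j\ge0$. Exchanging the magnitudes of two entries, with signs matching those of $\mathbf g$, gives $(|g_j|-|g_k|)(|c_j|-|c_k|)\ge0$. $\square$

We call $t=\min\{|g_j|:c_j\ne0\}$ the *threshold* of the solution. By (b),

$$|g_j|\ge t\ \text{ for neighbours},\qquad |g_j|\le t\ \text{ for all other }j\neq i. \tag{4}$$

## 4. Geometric interpretation of the penalties

For SSC, the neighbours are the vertices of a facet [7]. For a general admissible penalty, the facet is replaced by a nested family of caps.

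A nonempty subset $T$ of a finite set $Z$ is a *$\boldsymbol\nu$-cap of level $s$* if $\langle\boldsymbol\nu,\mathbf z\rangle\ge s$ on $T$ and $\langle\boldsymbol\nu,\mathbf z\rangle\le s$ on $Z\setminus T$. Ties may fall on either side.

**Proposition 2.** *In proposition 1, suppose that $\mathbf x_i$ and all its neighbours lie in $X_\ell$, and that $t>0$. Let $\bar{\boldsymbol\nu}$ be the orthogonal projection of $\boldsymbol\nu$ on $S_\ell$. Then*

$$\mathbf x_i=\rho\bar{\boldsymbol\nu}+\sum_T a_T\,\mathbf m(T),\qquad a_T\ge0,$$

*where the sets $T$ are $\bar{\boldsymbol\nu}$-caps of $(X_\ell\setminus\{\mathbf x_i\})_\pm$ with levels at least $t$.*

*Proof.* By (a), $\rho\boldsymbol\nu\in S_\ell$, so $\rho\boldsymbol\nu=\rho\bar{\boldsymbol\nu}$. For $0<\gamma\le\|\mathbf c\|_\infty$ let
$$T_\gamma=\{\operatorname{sgn}(c_j)\mathbf x_j:|c_j|\ge\gamma\}.$$
By (b), this is a cap of level $\min\{|g_j|:|c_j|\ge\gamma\}\ge t$. Finally, $\sum_jc_j\mathbf x_j=\int\mathbf m(T_\gamma)\,d\gamma$, and only finitely many sets $T_\gamma$ occur. $\square$

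Notice that $\bar{\boldsymbol\nu}\ne\mathbf 0$ even when $t=0$, because $\langle\boldsymbol\nu,\mathbf x_i\rangle>0$.

## 5. Connectivity within the subspaces

### 5.1. Statement of the problem

We allow each point to use its own admissible penalty and any solution of its program. Call a number $r_0$ *sufficient* if there is a $\mu_0>0$ with the following property: for every data set in general position with $r\ge r_0$ and $\mu\le\mu_0$, in any dimension, some such choice gives a correct graph.

If we asked only for the absence of false edges, every $r_0>0$ would qualify. We shall prove that every $r_0>1/\sqrt2$ is sufficient and that no $r_0<1/\sqrt2$ is. We begin with the dimensions in which connectivity is automatic.

### 5.2. A proof for 2D and 3D

The next theorem extends the result of [7], in the case of unit vectors, to all admissible penalties. Its first step adapts the cone-intersection argument of that paper. Its second is a discrete form of Frankel's closest-pair argument [2].

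**Theorem 3.** *Let $X$ consist of $n>d$ unit vectors in general position in $\mathbb R^d$, with $d\in\{2,3\}$. For any admissible penalties and any solutions of (1), the graph is connected.*

*Proof.* Every point has at least $d$ neighbours, so every component has more than $d$ points. If some threshold is zero, then by (4) the non-neighbours of that point lie in $\boldsymbol\nu^\perp$. There are at most $d-1$ of them, so the graph is connected.

Otherwise, scale every multiplier so that its threshold is 1, and suppose that $X=A\cup B$ is a nontrivial partition with no edge between the parts. After absorbing signs, each $\mathbf x\in A_\pm$ is a positive combination of a set $N(\mathbf x)\subset A_\pm$. The coefficients sum to more than 1, by the strict triangle inequality. Hence there is a vector $\boldsymbol\nu_{\mathbf x}$ with

$$\langle\boldsymbol\nu_{\mathbf x},\mathbf x\rangle>1,\qquad \langle\boldsymbol\nu_{\mathbf x},\cdot\rangle\ge1\text{ on }N(\mathbf x),\qquad \langle\boldsymbol\nu_{\mathbf x},\cdot\rangle\le1\text{ on }B_\pm.$$

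Let $\Gamma_A$ be the union of the minor great-circle arcs from each $\mathbf x\in A_\pm$ to the points of $N(\mathbf x)$. Define $\Gamma_B$ in the same way. Both sets are compact and symmetric about the origin.

These sets are disjoint. Indeed, a common point would give $a\mathbf x+a'\mathbf y=b\mathbf x'+b'\mathbf y'\neq\mathbf 0$ with nonnegative coefficients, where $\mathbf x\in A_\pm$, $\mathbf y\in N(\mathbf x)$, $\mathbf x'\in B_\pm$ and $\mathbf y'\in N(\mathbf x')$. By symmetry assume $a+a'\ge b+b'$. Applying $\boldsymbol\nu_{\mathbf x}$ forces $a=0$ and $a'=b+b'$. The unit vector $\mathbf y$ is then a convex combination of two other unit vectors, which is impossible.

Now choose $\mathbf z\in\Gamma_A$ and $\mathbf z'\in\Gamma_B$ maximizing $\langle\mathbf z,\mathbf z'\rangle$. By disjointness, $\mathbf z\ne\pm\mathbf z'$. There are arcs of $\Gamma_A$ leaving $\mathbf z$ whose unit tangents satisfy $\sum_k\lambda_k\mathbf w_k=\mathbf 0$ with all $\lambda_k>0$. In the interior of an arc, take the two opposite directions. At a data point, project its representation on the tangent space.

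Maximality gives $\langle\mathbf w_k,\mathbf z'\rangle\le0$, so all these products vanish. Thus each $\mathbf w_k$ is orthogonal to both $\mathbf z$ and $\mathbf z'$, which is impossible for $d=2$. For $d=3$, the $\mathbf w_k$ equal $\pm\mathbf e$, where $\mathbf e$ is a unit normal to $\mathbf z$ and $\mathbf z'$, and both signs occur. The same holds at $\mathbf z'$. Moving both points through a small angle $\theta$ towards $\mathbf e$ keeps them in their sets and changes their inner product to
$$\langle\mathbf z,\mathbf z'\rangle\cos^2\theta+\sin^2\theta>\langle\mathbf z,\mathbf z'\rangle,$$
a contradiction. $\square$

### 5.3. A proof for inradius above $1/\sqrt2$

For $0<\eta<1$ consider the admissible penalty

$$f_\eta(\mathbf c)=\sum_j\chi(c_j),\qquad \chi(c)=\max\Big\{\eta|c|,\ |c|-\frac{1-\eta}{n}\Big\}.$$

It is the $L^1$ norm with a discount on the first $1/n$ of each coefficient. With this penalty, (1) is still a linear program.

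**Theorem 4.** *Suppose that $r>1/\sqrt2$ and $\mu/r<\eta<\sqrt2r-1$. Then any solutions of (1) with $f=f_\eta$ give a correct graph, in which each cluster has diameter at most 2.*

*Proof.* Let $\mathbf x_i\in X_\ell$, and first solve (1) using only the points of $X_\ell$. This gives a multiplier $\boldsymbol\nu\in S_\ell$ with $\langle\boldsymbol\nu,\mathbf x_j\rangle\in\partial\chi(c_j)\subset[-1,1]$ for the other points of $X_\ell$. By (3), $\|\boldsymbol\nu\|\le1/r$. Points of other clusters therefore satisfy $|\langle\boldsymbol\nu,\mathbf x_j\rangle|\le\mu/r<\eta$.

Since $\partial\chi(0)=[-\eta,\eta]$, the vector $\boldsymbol\nu$ is also a multiplier for the full program. Every solution of the full program thus satisfies $\langle\boldsymbol\nu,\mathbf x_j\rangle\in\partial\chi(c_j)$ for all $j\ne i$. In particular it has no false edge.

Since $\|\mathbf c\|_1\ge1$, some $|c_j|$ exceeds $1/n$, and so $\|\boldsymbol\nu\|\ge1$. Put $\mathbf y_i=\boldsymbol\nu/\|\boldsymbol\nu\|$, and let $N_i$ consist of $\mathbf x_i$ and its neighbours. Then $|\langle\mathbf y_i,\mathbf x\rangle|\le\eta$ for all data points outside $N_i$.

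Suppose $N_i\cap N_k=\emptyset$ for two points of $X_\ell$. Choose the sign in $\mathbf z=\mathbf y_i\pm\mathbf y_k$ so that $\|\mathbf z\|\ge\sqrt2$. Every $\mathbf x\in X_\ell$ lies outside $N_i$ or outside $N_k$, so
$$|\langle\mathbf z,\mathbf x\rangle|\le1+\eta<\sqrt2\,r\le r\|\mathbf z\|.$$
This contradicts (3). $\square$

General position was not needed. The last step also works with $\mathbf y_i=\mathbf x_i$, so in this range one could simply threshold inner products, in the spirit of [3]. The rest of the paper shows that below $1/\sqrt2$ no admissible penalty has a dimension-free guarantee.

### 5.4. Split configurations

We now isolate a property of the data that does not mention penalties. Let $Z=A\cup B$ be a set of unit vectors in a subspace $S$, partitioned into two nonempty parts, and let $0<\tau<1$. For $\mathbf x\in Z$ and a unit vector $\boldsymbol\nu\in S$, let $K_\tau(\mathbf x,\boldsymbol\nu)$ be the convex cone generated by

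* the vector $\boldsymbol\nu$, and
* the sums $\mathbf m(T)$, where $T$ is a $\boldsymbol\nu$-cap of $(Z\setminus\{\mathbf x\})_\pm$ of level at least $\tau$.

We call $Z$ *$\tau$-split* if $\mathbf x\notin K_\tau(\mathbf x,\boldsymbol\nu)$ whenever $|\langle\boldsymbol\nu,\mathbf b\rangle|\ge\tau$ for some $\mathbf b$ in the part not containing $\mathbf x$. An edge between $A$ and $B$ is a *bridge*.

**Lemma 5.** *Let $X_\ell$ be $\tau$-split. Suppose that a solution for $\mathbf x_i\in X_\ell$ has a bridge and no false edge. Then every $\mathbf x_j$ with $j\ne i$ and $|\langle\boldsymbol\nu,\mathbf x_j\rangle|\ge\tau\|\bar{\boldsymbol\nu}\|$ is a neighbour of $\mathbf x_i$. Consequently, no such solution exists if*

$$\operatorname{hull}((X\setminus X_\ell)_\pm)\ \text{ contains the centred ball of radius }\tau\text{ in }S_\ell. \tag{5}$$

*Proof.* Suppose $t\ge\tau\|\bar{\boldsymbol\nu}\|$. By proposition 2, $\mathbf x_i\in K_\tau(\mathbf x_i,\bar{\boldsymbol\nu}/\|\bar{\boldsymbol\nu}\|)$. The other end $\mathbf b$ of the bridge satisfies $|\langle\bar{\boldsymbol\nu},\mathbf b\rangle|\ge t$, contradicting the definition of a split. Hence $t<\tau\|\bar{\boldsymbol\nu}\|$, and (4) gives the first claim.

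Under (5), the hull contains $\tau\bar{\boldsymbol\nu}/\|\bar{\boldsymbol\nu}\|$. Some point outside $X_\ell$ then has $|\langle\boldsymbol\nu,\mathbf x_j\rangle|\ge\tau\|\bar{\boldsymbol\nu}\|$, and it gives a false edge. $\square$

**Lemma 6.** *Every sufficiently small perturbation of a $\tau$-split configuration is $\tau$-split.*

*Proof.* Take a convergent sequence of configurations that are not $\tau$-split. Each has a violating triple $\mathbf x,\mathbf b,\boldsymbol\nu$ and a representation $\mathbf x=\rho\boldsymbol\nu+\sum a_T\mathbf m(T)$. Its coefficients are bounded, because
$$1\ge\langle\boldsymbol\nu,\mathbf x\rangle\ge\rho+\tau\sum a_T.$$
Pass to a subsequence on which the indices of $\mathbf x$, of $\mathbf b$ and of the points in each cap are constant, and on which $\boldsymbol\nu$, the coefficients and the levels converge. All the defining inequalities are non-strict, so the limit is not $\tau$-split. $\square$

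### 5.5. A separating functional

The example in [7] consists of two thickened circles. We use the same idea with spheres of any dimension, thickened by the vertices of a cross-polytope.

Let $p\ge2$ and $0<\delta\le\tau/4$. Let $V\subset S^{p-1}$ be finite and invariant under changing the sign of any coordinate. In $\mathbb R^p\times\mathbb R^p$ put

$$A_\pm=\{(\mathbf u,\pm\delta\mathbf e_k)\},\qquad B_\pm=\{(\pm\delta\mathbf e_k,\mathbf u)\},\qquad \mathbf u\in V,\ 1\le k\le p.$$

Each of these sets consists of $2p$ translates of $V$, which we call *layers*. The configuration $Z(V,\delta)$ is obtained by taking one point from each antipodal pair and dividing by $\sqrt{1+\delta^2}$. We check the split property before this division. That suffices, since undoing the division only increases the relevant levels and inner products.

For the inradius, let $\boldsymbol\nu=(\boldsymbol\alpha,\boldsymbol\beta)$ be a unit vector. As $V$ becomes dense in the sphere, the maximum of $\langle\boldsymbol\nu,\cdot\rangle$ over $A_\pm\cup B_\pm$, with any one antipodal pair removed, tends uniformly to

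$$H(\boldsymbol\nu)=\max\{\|\boldsymbol\alpha\|+\delta\|\boldsymbol\beta\|_\infty,\ \|\boldsymbol\beta\|+\delta\|\boldsymbol\alpha\|_\infty\}\ \ge\ 1/\sqrt2. \tag{6}$$

For the split property, we treat $\mathbf x=(\mathbf v,\delta\mathbf e_1)$. The index 1 plays no special role, and the construction is invariant under sign changes and under exchanging $A$ with $B$. Fix a unit vector $\boldsymbol\nu=(\boldsymbol\alpha,\boldsymbol\beta)$ whose inner product with some point of $B_\pm$ is at least $\tau$. Then

$$\|\boldsymbol\beta\|\ge\tau-\delta\|\boldsymbol\alpha\|\ge3\tau/4. \tag{7}$$

Let $\sigma_k=\operatorname{sgn}\beta_k\in\{-1,0,1\}$ and fix $M>1$. Put $M_k=M$ for all $k$, except that $M_1=1$ when $\beta_1>0$. Define

$$\varphi(\mathbf y,\mathbf z)=\sum_kM_k\sigma_kz_k-\delta\langle\mathbf v,\mathbf y\rangle.$$

We have $\varphi(\mathbf x)=\delta(M_1\sigma_1-1)\le0$ and $\varphi(\boldsymbol\nu)\ge\|\boldsymbol\beta\|-\delta>0$. Since $\mathbf x\ne\mathbf 0$, it will follow that $\mathbf x\notin K_\tau(\mathbf x,\boldsymbol\nu)$ once we show

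$$\varphi(\mathbf m(T))>0 \tag{8}$$

for every $\boldsymbol\nu$-cap $T$ of $(A_\pm\cup B_\pm)\setminus\{\pm\mathbf x\}$ of level $s\ge\tau$.

**Lemma 7.** *Let $T$ be such a cap.*

*(a) If $T\cap B_\pm$ is nonempty, then $\varphi(\mathbf m(T\cap B_\pm))>0$.*

*(b) If $\|\boldsymbol\alpha\|<s$, then $\varphi$ is positive at every point of $T\cap A_\pm$, and (8) holds.*

*Proof.* (a) Let $T\cap B_\pm$ have $N$ points with sum $(\mathbf y,\mathbf z)$. If one of these points has $\sigma_ku_k<0$, changing the sign of $u_k$ strictly increases its inner product with $\boldsymbol\nu$. The reflected point is therefore also in $T$. Pairing such points gives $\sigma_kz_k\ge0$ for every $k$.

Each of the $N$ points satisfies $\langle\boldsymbol\beta,\mathbf u\rangle\ge\tau-\delta$. As $M_k\ge1\ge|\beta_k|$,
$$\varphi(\mathbf y,\mathbf z)\ge\langle\boldsymbol\beta,\mathbf z\rangle-\delta\|\mathbf y\|\ge N(\tau-\delta-\delta^2)>0.$$

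(b) A point $(\mathbf u,\mathbf z)\in T\cap A_\pm$ has $\langle\boldsymbol\beta,\mathbf z\rangle\ge s-\|\boldsymbol\alpha\|>0$. Hence $\mathbf z=\sigma_k\delta\mathbf e_k$ for some $k$, and
$$\varphi(\mathbf u,\mathbf z)=\delta(M_k-\langle\mathbf v,\mathbf u\rangle)\ge0.$$
Equality requires $M_k=1$ and $\mathbf u=\mathbf v$. The point would then be $\mathbf x$, which is excluded. Together with (a), this gives (8). $\square$

### 5.6. A counterexample for 4D

In dimension 4 we can choose the constants so that lemma 7(b) covers every cap.

**Theorem 8.** *The following hold for all admissible penalties and all solutions of (1) or (2).*

*(a) For arbitrarily large $n$, there is a nonempty open set of configurations of $n$ unit vectors in $\mathbb R^4$ whose graph is disconnected unless some point has at least $n/150$ neighbours.*

*(b) There are three 4-dimensional subspaces of $\mathbb R^8$ with $\mu=0.75$, and a nonempty open set of data on them with $r>0.753$, whose graph is never correct.*

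*The open sets do not depend on the penalties.*

*Proof.* Take $p=2$, $\delta=0.1$, $\tau=0.745$ and $M=2$. Let $V$ be a regular polygon with an even number of vertices, one of them $\mathbf e_1$. Then $Z=Z(V,\delta)$ has $n=4|V|$ points.

The function $a^2+(\tau-\delta a)^2$ is increasing on $[\tau,1]$. If $\|\boldsymbol\alpha\|\ge\tau$, then (7) would give
$$1=\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2\ge\tau^2\big(1+(1-\delta)^2\big)>1.004.$$
So $\|\boldsymbol\alpha\|<\tau\le s$ for every cap under consideration. By lemmas 7 and 6, $Z$ and its small perturbations are $\tau$-split.

In the plane, $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt2$. By concavity on $[0,\pi/4]$, every unit vector satisfies
$$H(\boldsymbol\nu)\ge\min_{0\le\theta\le\pi/4}\Big(\cos\theta+\frac{\delta}{\sqrt2}\sin\theta\Big)=\frac1{\sqrt2}+\frac\delta2>0.7571.$$
After division by $\sqrt{1.01}$, the inradius exceeds $0.753$ for large $|V|$.

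(a) Given a unit vector $\boldsymbol\nu$, consider the layer corresponding to the maximum in (6). Its points within angle $0.1$ of the best direction on the circle have inner product at least $0.7571-(1-\cos0.1)$ with $\boldsymbol\nu$. After normalization this exceeds $0.748$, so it remains above $\tau$ under small perturbations. There are at least $0.1|V|/\pi-1$ such points, which exceeds $n/150+1$ for large $n$. By lemma 5, a solution containing a bridge has at least $n/150$ neighbours.

(b) Let $\mathbf w_1=(1,0)$ and $\mathbf w_2,\mathbf w_3=(3/4,\pm\sqrt7/4)$, and put $S_\ell=\mathbf w_\ell\otimes\mathbb R^4$. Since $\langle\mathbf w_2,\mathbf w_3\rangle=1/8$, we have $\mu=3/4$. Place $Z$ in $S_1$, and any clusters of inradius greater than $0.995$ in $S_2$ and $S_3$.

Because $(\mathbf w_2+\mathbf w_3)/2=\frac34\mathbf w_1$ and $0.995\cdot\frac34>\tau$, condition (5) holds for $S_1$. All these conditions survive small perturbations. By lemma 5, any bridge in $X_1$ is accompanied by a false edge. $\square$

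### 5.7. A counterexample for nearly orthogonal subspaces

To make the coherence small we need $\tau$ to be small, so caps with $s\le\|\boldsymbol\alpha\|$ can no longer be avoided. Such caps may contain points where $\varphi$ is negative.

High dimension overcomes this. The area of a spherical cap depends exponentially on its level, so a modest $\boldsymbol\beta$ gives the favoured layers far more points than the others. The cross-polytope has only $2p$ vertices, too few to offset this gain.

**Lemma 9.** *Let $0<\tau\le1/2$ and $\delta=\tau/4$, and suppose that*

$$64\,p\,e^{-(p-3)\tau^3/32}\le\tau^2. \tag{9}$$

*Then there is a set $V$ for which $Z(V,\delta)$ is $\tau$-split and has inradius greater than $(1-\tau^2)/\sqrt2$.*

*Proof.* Condition (9) implies $p>3$. Let $\psi(\xi)\propto(1-\xi^2)^{(p-3)/2}$ be the density of one coordinate of a uniform point on $S^{p-1}$, extended by zero outside $[-1,1]$. Put
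$$G(h)=\int_h^\infty\psi(\xi)\,d\xi,\qquad J(h)=\int_h^\infty\xi\,\psi(\xi)\,d\xi.$$
For $h\ge0$ we have $0\le J(h)\le G(h)\le1$. Fix the constants
$$b=\frac{\tau}{4\sqrt p},\qquad \Delta=\frac{\delta\tau}4=\frac{\tau^2}{16},\qquad M=\frac{2p+1}{G(1-\delta b)}.$$

*Choice of $V$.* Take a sequence of sign-invariant finite sets $V$ whose empirical measures converge weakly to the uniform measure. For example, independent uniform points together with all their sign changes almost surely give such a sequence.

For a unit vector $\mathbf w$, let $U\subset V$ contain all points with $\langle\mathbf w,\mathbf u\rangle>h$ and none with $\langle\mathbf w,\mathbf u\rangle<h$. Along the sequence,

$$|U|/|V|=G(h)+o(1),\qquad \mathbf m(U)/|V|=J(h)\mathbf w+o(1), \tag{10}$$

uniformly in $\mathbf w$, $h$ and $U$. To see this, we may assume $|h|\le2$ and pass from any violating sequence to a subsequence on which $(\mathbf w,h)$ converges. The sets $U$ then differ from the limiting half-space only within an arbitrarily thin band about its boundary. That boundary has measure zero, so weak convergence gives (10).

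By (6), the lower limit of the inradius is at least $1/\sqrt{2(1+\delta^2)}$, which exceeds $(1-\tau^2)/\sqrt2$. It remains to prove (8).

*Reduction to an integral inequality.* By lemma 7, it suffices to show $\varphi(\mathbf m(T\cap A_\pm))>0$ when $a:=\|\boldsymbol\alpha\|\ge s$. On the two layers of $A_\pm$ with index $k$, the cap is cut out in the direction $\mathbf w=\boldsymbol\alpha/a$ at the heights
$$h_k^-=\frac{s-\delta|\beta_k|}{a},\qquad h_k^+=\frac{s+\delta|\beta_k|}{a}.$$
All these heights are at least $\tau/2$. When $\sigma_k\ne0$, the lower one belongs to the layer $\mathbf z=\sigma_k\delta\mathbf e_k$.

Removing $\pm\mathbf x$ affects at most two points. Thus (10) and $\langle\mathbf v,\mathbf w\rangle\le1$ give
$$\frac{\varphi(\mathbf m(T\cap A_\pm))}{\delta|V|}\ge E-o(1),$$
where
$$E=\sum_kM_k\big[G(h_k^-)-G(h_k^+)\big]-\sum_k\big[J(h_k^-)+J(h_k^+)\big].$$
The error is uniform in $\mathbf x$, $\boldsymbol\nu$ and $T$, since $p$ and $M$ were fixed before $V$. Every term of the first sum is nonnegative. We now bound $E$ below by a positive constant depending only on $p$ and $\tau$.

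*Case 1: some $k$ has $M_k=M$ and $|\beta_k|\ge b$.* The interval $[h_k^-,s/a]$ lies in $[0,1]$ and has length at least $\delta b$. Since $\psi$ decreases on $[0,1]$,
$$G(h_k^-)-G(h_k^+)\ge G(1-\delta b).$$
The first sum in $E$ is therefore at least $2p+1$, while the second is at most $2p$. Hence $E\ge1$.

*Case 2: every $k$ with $M_k=M$ has $|\beta_k|<b$.* These coordinates of $\boldsymbol\beta$ have Euclidean norm at most $\tau/4$. By (7), we must have $M_1=1$ and $\beta_1\ge\tau/2$. Write $h=h_1^-$. Then
$$\tau/2\le h\le1-\delta\beta_1\le1-2\Delta.$$
Each of the other $2p-1$ heights exceeds $h$ by at least $\delta(\beta_1-b)\ge\Delta$. Keeping only the term $k=1$ of the first sum in $E$, we obtain

$$E\ge G(h)-J(h)-2p\,G(h+\Delta). \tag{11}$$

Let $I=\int_h^{1-\Delta}\psi(\xi)\,d\xi$. First,
$$G(h)-J(h)=\int_h^1(1-\xi)\psi(\xi)\,d\xi\ge\Delta I.$$
Next, for $\tau/2\le\xi\le1-\Delta$,
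$$\frac{\psi(\xi+\Delta)}{\psi(\xi)}\le(1-2\xi\Delta)^{(p-3)/2}\le e^{-(p-3)\tau^3/32}\le\frac{\Delta}{4p},$$
where the last inequality is (9). Integrating from $h$ to $1-\Delta$ gives $G(h+\Delta)\le\Delta I/(4p)$. Substituting in (11),
$$E\ge\frac{\Delta I}2\ge\frac\Delta2\int_{1-2\Delta}^{1-\Delta}\psi(\xi)\,d\xi>0.$$

In both cases the bound is independent of $\mathbf x$, $\boldsymbol\nu$, $T$ and $V$. Hence (8) holds for all of them simultaneously once $V$ is far enough along the sequence. $\square$

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $0<\tau\le1/2$, and let $S_1$ have even dimension $d\ge C\tau^{-3}\log(1/\tau)$. Then there is a nonempty open set of clusters $X_1\subset S_1$, each of inradius greater than $(1-\tau^2)/\sqrt2$, such that the following holds.*

*Add any other subspaces and clusters for which (5) holds with $\ell=1$. For all admissible penalties and all solutions of (1) or (2), either $X_1$ is disconnected or the graph has a false edge.*

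*Proof.* For a suitable $C$, the integer $p=d/2$ satisfies (9). Lemmas 9 and 6, with the continuity of the inradius, give an open set of $\tau$-split clusters with the stated inradius. If the graph has no false edge, lemma 5 shows that $X_1$ has no bridge. $\square$

Condition (5) is compatible with arbitrarily small coherence, even when deleting any one subspace makes the rest independent.

**Corollary 11.** *There is an absolute constant $C'$ such that, for every $L\ge3$ and every even $d\ge C'L^3\log L$, there are $L$ subspaces of dimension $d$ and a nonempty open set of data on them with*
$$\mu=\frac1{L-1},\qquad r>\frac{1-\mu^2}{\sqrt2},$$
*on which no admissible penalties give a correct graph. Consequently, no $r_0<1/\sqrt2$ is sufficient, whereas every $r_0>1/\sqrt2$ is.*

*Proof.* Let $\mathbf w_1,\dots,\mathbf w_L$ be the unit vertices of a regular simplex centred at the origin of $\mathbb R^{L-1}$. Put $S_\ell=\mathbf w_\ell\otimes\mathbb R^d$. Distinct vertices have inner product $-1/(L-1)$, which gives the stated coherence.

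Take $\tau=\mu/2$ and place a cluster from theorem 10 in each subspace. Each has inradius greater than $(1-\tau^2)/\sqrt2>1/2$. For every $\mathbf y\in\mathbb R^d$ with $\|\mathbf y\|\le1$, the hull of the signed points outside $X_1$ therefore contains
$$\frac1{L-1}\sum_{\ell\ne1}\tfrac12\,\mathbf w_\ell\otimes\mathbf y=-\tau\,\mathbf w_1\otimes\mathbf y.$$
This is (5), so theorem 10 applies.

As $L\to\infty$, the coherence tends to zero and the lower bound on $r$ tends to $1/\sqrt2$. Each open set contains data in general position, so no $r_0<1/\sqrt2$ is sufficient. For $r_0>1/\sqrt2$, apply theorem 4 with any positive $\mu_0<r_0(\sqrt2r_0-1)$. $\square$

## 6. Conclusion

We asked whether the over-segmentation found in [7] can be removed by changing the penalty. For admissible penalties and noiseless unit-norm data, a dimension-free guarantee in terms of coherence and inradius exists above inradius $1/\sqrt2$ and does not exist below it. This value is the inradius of the hull of the unit spheres of two complementary orthogonal subspaces, which is the shape that the original counterexample approximates. The special role of dimension 3 also extends beyond the $L^1$ norm: exact self-expression is generically connected up to that dimension for every admissible penalty, and in dimension 4 they can all fail together.

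Several questions remain. We have not decided the endpoint $r_0=1/\sqrt2$. We do not know whether the dimension $O(\mu^{-3}\log(1/\mu))$ is optimal, or whether a fixed dimension could serve for all $\mu$. Our examples are worst-case configurations with many points, and they say nothing about random data. Finally, a variant with a guarantee for all inradii must leave the class studied here, for instance by coupling the representations or by merging components afterwards.
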